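# The Margin Reached by Deterministic Annealing in Entropy Regularization

Claude

*Autonomous unpublished manuscript*

The global optimum of entropy-regularized logistic regression approaches the maximal margin separator of the labeled and unlabeled examples. In practice one computes a local optimum, by slowly raising the weight of the entropy. We determine how much margin this annealing can lose, for two-class linear classifiers with an unpenalized bias, separable labeled examples and a polynomially small weight decay. With $u$ unlabeled examples, slow annealing loses at most a factor $u^{\kappa+\varepsilon}$, up to logarithms, where $\kappa\approx1.3468$ is given by the inflection point of the entropy. This exponent cannot be improved. We construct three-dimensional learning sets on which every slow schedule and every continuous descent method lose a factor $u^{\kappa-\varepsilon}$. Self-training admits no bound in terms of $u$, whereas replacing the entropy by a Gaussian bump lowers the exponent of the guarantee to 1.

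## 1 Introduction

Entropy regularization fits a probabilistic classifier to labeled examples while asking for confident predictions on unlabeled ones. Grandvalet and Bengio [2006, Theorem 9.1] showed that, for logistic regression, the optimal classifier approaches the largest margin over all examples as the constraint on its norm is relaxed.

That theorem concerns the global optimum of a nonconvex criterion. For computation, its authors recommend deterministic annealing: start from the supervised solution, and follow a local optimum while the weight of the entropy grows. They expect this to improve on self-training, and they warn that it may fail. This leaves open how much of their theorem holds for the classifier that annealing returns. To our knowledge, no bound on its margin was known.

We show that a polynomial fraction of the margin always survives slow annealing, and we find the exact exponent. The guarantee follows from a differential inequality satisfied by the entropy. Equality requires all the influential examples to sit at an inflection point of the entropy, so one might expect the bound to be loose over a whole run. Our main result is an example showing that it is tight.

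Section 2 defines the annealing process and derives the exponent. Section 3 states the guarantee and the matching example. Section 4 discusses related methods. The proofs of the theorems follow the conclusion.

## 2 Derivation of the Exponent

### 2.1 Criterion and Margin

The learning set comprises $l$ labeled examples $(x_i,y_i)$, with $y_i\in\{-1,1\}$ and both classes present, and $u\ge1$ unlabeled patterns $x_{l+1},\dots,x_n$. Patterns may be repeated. For $\theta=(\mathbf w,b)$, let $s_i=\mathbf w^\top x_i+b$. The logistic loss and the entropy of the logistic posterior are
$$\ell(s)=\ln(1+e^{-s}),\qquad H(s)=\ln(1+e^{-s})+\frac{s}{1+e^{s}} .$$
We write the minimum entropy criterion, with weight decay $\nu>0$, as a cost:
$$J_\lambda(\theta)=\frac\nu2\|\mathbf w\|^2+\sum_{i\le l}\ell(y_is_i)+\lambda E(\theta),\qquad E(\theta)=\sum_{i>l}H(s_i). \tag{1}$$

The *margin* of $\theta$ is the smallest of the numbers $y_is_i/\|\mathbf w\|$ for $i\le l$ and $|s_i|/\|\mathbf w\|$ for $i>l$. We choose the unit of length so that some classifier has margin at least 1.

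We consider $\nu\le n^{-3}$. In this range the global minimizer of $J_1$ has margin at least $1/2$ once $\nu$ is small. Indeed, scaling a classifier of margin 1 to norm $B=\ln(n/\nu)\le\frac43\ln(1/\nu)$ gives a cost below $\nu B^2$. The minimizer thus has norm at most $\sqrt2B$, and all its $y_is_i$ and $|s_i|$ are at least $\ln(1/(2\nu B^2))$.

### 2.2 Annealing Runs

A schedule $0=\lambda_0<\lambda_1<\dots<\lambda_N=1$ is *$\eta$-slow* if
$$\lambda_1\le\eta\nu/u\qquad\text{and}\qquad\lambda_{j+1}\le(1+\eta)\lambda_j\quad(j\ge1).$$
For fixed $\eta$, such a schedule needs only $O(\ln(u/\nu))$ steps.

A *run* starts at the unique minimizer $\theta_0$ of $J_0$. At step $j$ it moves to any local minimizer $\theta_j$ of $J_{\lambda_j}$ such that $J_{\lambda_j}(\theta_j)\le J_{\lambda_j}(\theta_{j-1})$.

The run is *continuous* if $\theta_{j-1}$ and $\theta_j$ are joined by a path on which $J_{\lambda_j}\le J_{\lambda_j}(\theta_{j-1})$. This covers gradient flow, gradient descent with small steps, and iterated minimization of convex majorants, whenever they end at local minimizers. It also covers an ideal method that finds the best point reachable without exceeding the current cost.

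### 2.3 What Does a Local Optimum Reveal?

The entropy is even, and
$$H'(s)=-\frac{s}{4\cosh^2(s/2)},\qquad H''(s)=\frac{s\tanh(s/2)-1}{4\cosh^2(s/2)} .$$
The first formula shows that $H$ is a convex function of $s^2$. The second shows that $H''(s)>0$ exactly when $|s|>s_*$, where $s_*\approx1.5434$ solves $s\tanh(s/2)=1$. Define
$$\kappa=\frac{H(s_*)}{s_*|H'(s_*)|}=\frac{2}{s_*^2-1}\left(\ln\frac{4s_*^2}{s_*^2-1}-1\right)\approx1.3468,\qquad\alpha=\frac1\kappa\approx0.7425 .$$

**Lemma 1** *Let $c_*=2(1+\alpha)/(1+s_*^{-2})$, which is less than 3. For all $s$,*
$$-sH'(s)-c_*H''(s)\ \ge\ \alpha H(s). \tag{2}$$

The proof is in section 6. The lemma limits the share of the cost that the entropy can hold.

**Lemma 2** *If $\theta$ is a local minimizer of $J_\lambda$ and $J_\lambda(\theta)\le\ell(3)$, then $\lambda E(\theta)\le\frac2{2+\alpha}J_\lambda(\theta)$.*

*Proof.* Stationarity under rescaling of $\theta$ gives
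$$\nu\|\mathbf w\|^2=-\sum_{i\le l}y_is_i\,\ell'(y_is_i)-\lambda\sum_{i>l}s_iH'(s_i). \tag{3}$$
Subtract from the right-hand side the nonnegative quantity $c_*\partial_b^2J_\lambda$. The labeled terms remain nonnegative, because $y_is_i\ge3$ and $\ell''\le-\ell'$. By (2), $\nu\|\mathbf w\|^2\ge\alpha\lambda E$. Hence $J_\lambda\ge(1+\alpha/2)\lambda E$. ∎

The share $\lambda E/J_\lambda$ is the derivative of $\ln J_\lambda$ with respect to $\ln\lambda$. The cost therefore grows sublinearly along a run, which eventually forces every unlabeled example away from the boundary.

## 3 Margin of the Annealed Classifier

### 3.1 A Guarantee

**Theorem 1** *There are absolute constants $\nu_0,C>0$ and, for each $\varepsilon\in(0,0.1]$, a number $\eta>0$ with the following property. If some classifier has margin at least 1 and $\nu\le\nu_0n^{-3}$, then every run on an $\eta$-slow schedule ends with margin at least*
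$$\frac{u^{-\kappa-\varepsilon}}{C\ln^3(1/\nu)} .$$
*If $H(s)$ is replaced by $e^{-3s^2}$ in (1), the same holds with 1 in place of $\kappa$.*

The bound depends neither on the dimension nor on the norms of the patterns.

### 3.2 A Matching Example

**Theorem 2** *For each $\varepsilon>0$ there is $\eta>0$ with the following property. For infinitely many $u$ and every $\nu\le(u+2)^{-3}$, there is a learning set in $\mathbb R^3$, with two labeled and $u$ unlabeled examples, such that:*

- *some classifier has margin at least 1;*
- *every continuous run on every $\eta$-slow schedule ends with margin at most $u^{-\kappa+\varepsilon}$.*

*The last bound also holds for every classifier that labels the unlabeled examples as the run does.*

With $\nu=n^{-4}$ and $l\le u$, for instance, the worst-case exponent of slow annealing is thus exactly $\kappa$. Slowing the schedule further does not help, and neither does fitting a support vector machine to the imputed labels.

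The example confines the direction of $\mathbf w$ to a one-dimensional track. Most of the track is covered by a smooth cloud of examples, where the entropy holds about $2/3$ of the cost. At regular intervals we place combs, where almost all the examples near the boundary have logits close to $\pm s_*$. There the share is close to $2/(2+\alpha)\approx0.73$.

As $\lambda$ grows, the cost rises faster at the combs than in the cloud. The classifier is thus repeatedly pushed from one comb to the next, and cannot return. It spends nearly the whole run at the combs, where Lemma 2 is nearly tight.

## 4 Related Methods

### 4.1 Self-Training

Self-training with hard labels has no guarantee, even when $u=2$. On the real line, take labeled examples at $\pm1$ and unlabeled ones at $\pm\delta$. By symmetry the boundary stays at 0, whatever weight is given to the imputed labels. Its margin is $\delta$, while $(1-\delta)/2$ is attainable. Theorem 1 therefore establishes a worst-case advantage of annealed entropy regularization over self-training.

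Our theorems concern descent on (1), as in section 9.3.2 of Grandvalet and Bengio [2006]. The tempered E-step of their section 9.3.1 optimizes a free energy involving the entropy of the imputed labels. That is a different function, which we do not analyze.

### 4.2 Maximal Margin Separators

Pavlidis et al. [2016] prove a counterpart of Theorem 9.1 for hyperplanes of globally minimal density. Karnin et al. [2012] show that, without labels, the maximal margin has no polynomial approximation scheme unless P = NP. They also give an algorithm that approximates it on most of the examples. These results do not describe annealing. Nor is Theorem 2 a consequence of computational hardness, since in dimension three all linear labelings can be enumerated in polynomial time.

A simple baseline puts the exponent in perspective. Take the supervised maximal margin separator, and slide it to the middle of the widest empty gap inside its margin band. The resulting margin is at least $1/(u+1)$. Since $\kappa>1$, annealed entropy regularization can be polynomially worse than this baseline.

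### 4.3 Continuation Methods

Deterministic annealing goes back to Rose et al. [1990]. Joachims [1999] and Chapelle and Zien [2005] gradually increase the weight of unlabeled examples, the latter with the loss $e^{-3s^2}$. Chapelle et al. [2006] smooth the criterion instead, and Chapelle et al. [2008] compare such heuristics experimentally. Corduneanu and Jaakkola [2002] study critical points along the analogous path for generative models. General analyses of continuation [Mobahi and Fisher, 2015, Hazan et al., 2016] give bounds that depend on regularity properties of the objective. Theorem 1 assumes nothing about the unlabeled patterns.

The comparison of a derivative in scale with a second derivative in position is borrowed from scale-space theory, where it singles out the Gaussian kernel [Koenderink, 1984, Babaud et al., 1986]. It does so here as well. If a smooth, positive, rapidly decreasing regularizer $R$ satisfies (2), integration over the line gives $\alpha\le1$. Equality requires $(c_*R'+sR)'=0$, so that $R$ is Gaussian.

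## 5 Conclusion

For linear classifiers with separable labels and polynomially small weight decay, slow annealing retains a fraction of the optimal margin whose worst-case exponent is $\kappa$. The shape of the overlap measure matters. On the learning sets of Theorem 2, a Gaussian bump yields a polynomially larger margin than Shannon's entropy.

These are worst-case statements. The example has large constants and patterns whose norms grow polynomially with $u$. It does not predict the behavior of annealing on samples from a fixed distribution.

## 6 Proof of theorem 1

### 6.1 Proof of lemma 1

Let $g=-sH'-c_*H''-\alpha H$, which is even. For $s>0$, put $t=\tanh(s/2)$. Differentiation gives
$$g'(s)=\frac{s(1-t^2)}4\,\Gamma,\qquad\Gamma=2+\alpha-st-c_*\Big(\frac{2t}s+\frac12-\frac32t^2\Big).$$
The definitions of $\alpha$ and $c_*$ say that $g$ and $\Gamma$ vanish at $s_*$. Moreover,
$$st=\sum_{k\ge1}\frac{2t^{2k}}{2k-1},\qquad\frac{2t}s=\Big(\sum_{k\ge0}\frac{t^{2k}}{2k+1}\Big)^{-1}=1-\sum_{k\ge1}a_kt^{2k}.$$

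If a power series has positive log-convex coefficients, then all nonconstant coefficients of its reciprocal are nonpositive [Kaluza, 1928]. Hence $a_k\ge0$. Identifying coefficients in the product of the two series gives $a_1=1/3$ and, for $k\ge2$,
$$a_k\le\frac1{2k+1}-\frac1{3(2k-1)}<\frac2{3(2k-1)} .$$
As $c_*<3$, the coefficient of $t^{2k}$ in $\Gamma$ is negative for every $k\ge2$. Thus $\Gamma$ is strictly concave in $t^2$.

Since $g(s_*)=g(\infty)=0$, the function $\Gamma$ has a second zero beyond $s_*$. Its signs are therefore $-,+,-$. So $g$ decreases to 0 at $s_*$, increases, and then decreases to 0. ∎

### 6.2 Growth of the Cost

Write $R$ for either regularizer. Both satisfy $0<R\le1$. The Gaussian bump satisfies (2) with equality for $\alpha=1$ and $c_*=1/6$, so Lemma 2 applies to it with $\alpha=1$. Both also satisfy
$$R(s)\le e^{-q},\quad q\ge11\quad\Longrightarrow\quad|s|\ge1\ \text{ and }\ -sR'(s)\ge(q-3)R(s). \tag{4}$$
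For the bump this is immediate. For $H$, use $\frac12e^{-|s|}\le H(s)\le(1+|s|)e^{-|s|}$, which gives $|s|\ge q-1$ and then $-sH'/H\ge|s|-2$.

Let $F_j=J_{\lambda_j}(\theta_j)$. If $\lambda_jE(\theta_j)\le fF_j$ for some $j\ge1$, the definition of a run gives
$$\ln\frac{F_{j+1}}{F_j}\le f\Big(\frac{\lambda_{j+1}}{\lambda_j}-1\Big)\le(1+\eta)f\ln\frac{\lambda_{j+1}}{\lambda_j}. \tag{5}$$
Put $p=2(1+\eta)/(2+\alpha)$. Choose $\eta\le0.1$ so that $p/(1-p)\le2/\alpha+2\varepsilon$, a number less than $2.9$.

**Start.** Let $\Lambda=\ln(l/\nu)\le\frac43\ln(1/\nu)$ and $P=\nu\Lambda^2$. Scaling a classifier of margin 1 to norm $\Lambda$ shows that $F_0\le\nu\Lambda^2/2+\nu\le P$. Also $F_j\le F_0+u\lambda_j$. At the first index with $\lambda_j\ge P/u$, we thus have $F_j\le3P$.

**First phase.** From this index on, Lemma 2 and (5) give
$$F_j\le3P(u\lambda_j/P)^p \tag{6}$$
as long as the preceding costs are at most $\ell(3)$.

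Let $X=(3e^{11}u)^{1/(1-p)}$, and let $k$ be the first index with $u\lambda_k/P\ge X$. Both $XP/u$ and $3P(1.1X)^p$ are $O(Pu^{2/\alpha+2\varepsilon})$, with an absolute constant. As $\nu\le\nu_0n^{-3}$, both are less than $\ell(3)$ when $\nu_0$ is small. Hence $k$ exists, (6) holds up to $k$, and
$$F_k=O(Pu^{2/\alpha+2\varepsilon}),\qquad F_k/\lambda_k\le3uX^{p-1}=e^{-11}.$$

**Second phase.** For $j\ge k$, put $q_j=\ln(\lambda_j/F_j)$ and $t_j=\ln(\lambda_j/\lambda_k)$. The ratio $F_j/\lambda_j$ never increases, so $q_j\ge11$.

Every labeled example has $y_is_i\ge1$, because $F_j\le e^{-11}$. Every unlabeled example satisfies (4) with $q=q_j$. By (3), the entropy share is at most $2/(q_j-1)$. Then (5) gives $q_j\ge11+0.78\,t_j$, and in turn
$$\ln\frac{F_{j+1}}{F_j}\le\frac{2.2\,(t_{j+1}-t_j)}{10+0.78\,t_j}\le\frac{3\,(t_{j+1}-t_j)}{1+t_{j+1}} .$$
Summing, $F_N\le F_k(1+t_N)^3$. Here $t_N\le\Lambda$, since $\lambda_k\ge P\ge\nu$. The final margin is at least $1/\|\mathbf w\|\ge\sqrt{\nu/(2F_N)}$, which proves the theorem. ∎

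## 7 Proof of theorem 2

Fix $\beta\in(\alpha,1)$. We build learning sets whose optimal margin is bounded below by a constant, and on which annealing ends with margin $O(u^{-1/\beta})$. We first design a periodic cost, then tilt it, realize it by a finite learning set, and follow the run.

The learning set has $K$ stages, and $K$ is chosen last. No other parameter depends on $K$ or $\nu$, except the length of the two labeled patterns.

### 7.1 Building Blocks

Choose $s_0>s_*$ such that $\beta H(s_0)+s_0H'(s_0)>0$. Then choose $r_1\in(0,1)$ and $c_0>0$ such that $r_1s_0-c_0>s_*$. Let $\mathcal R=[r_1,2]\times[-c_0,c_0]$, with coordinates $(r,c)$. For $L\ge2$, define
$$H_c(z)=\tfrac12\big(H(z+c)+H(z-c)\big),\qquad N_{s,A}(r,a,c)=e^{\beta a}H_c\big(re^a(s+A(1-e^{-La}))\big).$$
All derivatives of $H$ decay exponentially, and
$$|e^a(1-e^{-La})|\ge e^{|a|}-1. \tag{7}$$
Hence, for $s\ge0$ and $A>0$, the kernel $N_{s,A}$ and its derivatives decay doubly exponentially in $|a|$, uniformly on $\mathcal R$.

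The first block will hold the bias in place. Let
$$S(r,c)=\int_{\mathbb R}N_{0,s_0}(r,a,c)\,da .$$
As $L\to\infty$, dominated convergence shows that $S$ tends in $C^2(\mathcal R)$ to $\int_0^\infty e^{\beta a}H_c(rs_0e^a)\,da$. In this limit, all arguments of $H$ exceed $s_*$. Fix $L$ so large that $\partial_c^2S>0$ on $\mathcal R$.

The second block is the comb.

**Lemma 3** *For every $\vartheta>0$ there are finitely many $\mu_i,A_i>0$, $o_i\ge0$ and $\tau_i\in\mathbb R$ such that*
$$G(r,\tau,c)=\sum_i\sum_{k\in\mathbb Z}\mu_iH_c\big(r(o_i+A_i(\tau-\tau_i-k))\big)$$
*has the following properties.*

*(a) For each $\tau$, the function $G(\cdot,\tau,\cdot)$ is within $\vartheta$ of $\chi(\tau)H_c(rs_0)$ in $C^2(\mathcal R)$, where $\chi(\tau)\in[0,1]$ and $\chi(0)=1$.*

*(b) The function $Z(\tau)=\partial_r(rG)(1,\tau,0)$ attains its maximum at 0, and $Z''(0)<0$.*

*Proof.* Start with $\mu_i=1/I$, $o_i=s_0$, $\tau_i=0$ and $A_i=Q^{2i}$, for $1\le i\le I$. By periodicity, assume $|\tau|\le1/2$.

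As $Q\to\infty$, the terms with $k\ne0$, and those with $A_i|\tau|\ge Q$, have a total that vanishes uniformly in $C^2(\mathcal R)$. The terms with $k=0$ and $A_i|\tau|\le1/Q$ tend to $H_c(rs_0)/I$. At most one term remains, and its norm is $O(1/I)$. This gives (a) with an arbitrarily small error.

Let $H_1(s)=H(s)+sH'(s)$. Then $Z$ is uniformly close to $\chi H_1(s_0)$, and $H_1(s_0)>0$. So $\chi$ is close to 1 at a maximizer of $Z$. Translating this maximizer to 0 preserves (a), with an error that is still arbitrarily small.

Finally, add one term with small $\mu$, large $A$ and zero offsets. It adds $\mu\sum_kH_1(A(\tau-k))$ to $Z$. The even function $H_1$ has its unique maximum at 0, with $H_1''(0)=-3/4$. For large $A$, the added function thus has a nondegenerate global maximum at 0, which gives (b). ∎

### 7.2 A Level Track

Let $B(r,\tau,c)=G(r,\tau,c)+\omega S(r,c)$. Write $B_0$ and $B_0'<0$ for the values of $B$ and $\partial_rB$ at $(1,0,0)$, and put
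$$\bar W=\frac{\beta B_0+B_0'}{1-\beta}.$$
Choose $\omega>0$ small, and then $\vartheta$ small. By the choice of $s_0$ and Lemma 3(a),
$$\bar W>0,\qquad B(1,\tau,0)<B_0+\bar W/2,\qquad\partial_c^2B>0\text{ on }\mathcal R,\qquad\text{for all }\tau. \tag{8}$$

For $W_0\le\bar W$ close to $\bar W$, set
$$m=\frac1{W_0-B_0'},\qquad\varphi=\frac12+m(B_0+W_0).$$
At $W_0=\bar W$ we have $\varphi=\frac12+\frac1\beta<2$. Also, $\varphi$ is strictly decreasing in $W_0$, because $B_0+B_0'>0$.

For $W>0$, consider
$$\Psi(r)=\frac{r^2}2+m\Big(B(r,\tau,0)+\frac Wr\Big),\qquad r>0 .$$
This function has a positive second derivative with respect to $r^2$, and a unique, nondegenerate minimum. The minimal value increases with $W$ and tends to infinity. By (8), it is below $\varphi$ for small $W$.

There is thus a unique $W(\tau)>0$ for which the minimal value is $\varphi$. Let $r(\tau)$ be the corresponding minimizer, so that $r(\tau)<\sqrt{2\varphi}<2$. Both functions have period 1 and are smooth in $(\tau,W_0)$. By construction, $W(0)=W_0$ and $r(0)=1$.

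We claim that
$$r(\tau)\ge1\quad\text{for all }\tau,\qquad r''(0)>0. \tag{9}$$
Indeed, $\Psi+r\Psi'=\frac32r^2+m\,\partial_r(rB)$. At $r=1$ this equals $\varphi+m(Z(\tau)-Z(0))\le\varphi$. Since $\Psi(1)\ge\varphi$, we get $\Psi'(1)\le0$, and so $r(\tau)\ge1$. At $r=r(\tau)$, the same expression equals $\varphi$. Differentiating twice at $\tau=0$, where $r'(0)=0$, gives $\Psi''(1)r''(0)=-mZ''(0)>0$.

Define
$$f(\tau)=1-\frac{r(\tau)^2}{2\varphi},\qquad\sigma=(2+\beta)f(0)-2,\qquad D(\tau)=(2+\beta)\big(f(0)-f(\tau)\big).$$
The function $f$ will be the entropy share. By (9), $D\ge0$, $D(0)=D'(0)=0$ and $D''(0)>0$, including when $W_0=\bar W$. On the other hand, $\sigma$ is positive for $W_0<\bar W$ and vanishes at $\bar W$. We may therefore fix $\zeta\in(0,1/2)$, and then $W_0$, so that
$$D''>0\text{ on }[0,\zeta],\qquad0<3\sigma<\min\{D(\zeta),1\}. \tag{10}$$

### 7.3 Tilting the Track

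The normalized cost at position $\tau$ and time $T$ will be close to
$$h(\tau,T)=-\sigma\tau+(\lfloor\tau\rfloor-T)D(\tau). \tag{11}$$
This function is $C^1$, because $D$ and $D'$ vanish at the integers.

For small $\Delta>0$, let
$$G_\Delta(r,\tau,c)=\sum_i\sum_{k\in\mathbb Z}\mu_i\,N_{o_i,\,A_i/(L\Delta)}\big(r,\Delta(\tau-\tau_i-k),c\big).$$
Each term extends smoothly to $\Delta=0$, where it equals the corresponding term of $G$. By (7), for bounded $\tau$, the terms and their derivatives of any fixed order decay exponentially in $|k|$, uniformly for small $\Delta$. This includes derivatives in $\Delta$. Hence $G_\Delta=G+O(\Delta)$, together with its derivatives of any fixed order.

Let $P(\tau)=-(\tau-\lfloor\tau\rfloor)D(\tau)$, a periodic $C^1$ function. By the implicit function theorem, there is a positive periodic function $W_\Delta$, equal to $W+O(\Delta)$ in $C^1$, such that
$$U=G_\Delta+\omega S+\frac{W_\Delta(\tau)}r\qquad\text{satisfies}\qquad\min_{r_1\le r\le2}\Big(\frac{r^2}2+mU(r,\tau,0)\Big)=\varphi e^{\Delta P(\tau)}.$$
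By (8), $\partial_c^2U>0$ on $\mathcal R$ for small $\Delta$. Our *ideal cost* is
$$\mathcal F_T=e^{2\Delta\tau}\Big(\frac{r^2}2+m\,e^{(2+\beta)\Delta(T-\tau)}\,\frac{U(r,\tau,c_+)+U(r,\tau,c_-)}2\Big), \tag{12}$$
considered on the *tube* $(r,c_\pm)\in\mathcal R$, $|\tau-T|\le3$. For given $\tau$ and $T$, it is minimal at $c_\pm=0$ and $r=r(\tau)+O(\Delta)$.

Let $\Phi(\tau,z)=\min_r\big(r^2/2+me^zU(r,\tau,0)\big)$. The envelope theorem gives $\partial_z\ln\Phi=f(\tau)+O(\Delta+|z|)$, in $C^1$ with respect to $\tau$. Taking $z=(2+\beta)\Delta(T-\tau)$, we obtain
$$\frac1\Delta\ln\frac{\min_{r,c_\pm}\mathcal F_T}{\varphi}=2\tau+P(\tau)+(2+\beta)(T-\tau)f(\tau)+O(\Delta)=(2+\sigma)T+h(\tau,T)+O(\Delta), \tag{13}$$
again in $C^1$ with respect to $\tau$.

### 7.4 The Learning Set

Let $\delta>0$ be small. For $\theta=(w_1,w_2,w_3,b)$ with $w_1,w_2>0$, define coordinates by
$$w_1=re^{\Delta\tau},\qquad w_2=\delta w_1e^{-L\Delta\tau},\qquad c_\pm=b\pm w_3 .$$

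**Unlabeled examples.** A *quadruple* of type $(s,A)$ at position $p$ consists of the four patterns
$$(\pm v,\pm1)\in\mathbb R^3,\qquad v=\big(e^{-p}(s+A),\ -Ae^{(L-1)p}/\delta\big).$$
Its logits are $\pm z+c_\pm$, with independent signs, where
$$z=re^a\big(s+A(1-e^{-La})\big),\qquad a=\Delta\tau-p .$$
Let $M$ be a large constant and $\Omega=4Me^{\beta K\Delta}$. We say that the quadruple has *mass* $\mu$ if it is repeated $M\mu e^{\beta(K\Delta-p)}$ times. A family of quadruples then has entropy
$$E=\Omega e^{-\beta\Delta\tau}\,\frac{\hat U(r,\tau,c_+)+\hat U(r,\tau,c_-)}2,\qquad\hat U=\sum\mu\,N_{s,A}(r,\Delta\tau-p,c).$$

For fixed $\Delta$, we can make $\hat U$ arbitrarily close to $U$. Closeness refers to the values, the first derivative in $\tau$, and the derivatives of order at most two in $(r,c)$, on $\mathcal R$ and for $-3\le\tau\le K+4$. We proceed in five steps.

1. The term $G_\Delta$ already has the required form. The term $\omega S$ comes from a continuum of type $(0,s_0)$ with mass $\omega\,dp$. For $W_\Delta/r$, take a continuum of type $(0,A)$ with mass $AL\,W_\Delta(p/\Delta)\,dp/\int H$. Substitute $a=a'/(AL)$ and use $\int H_c(ra')\,da'=r^{-1}\int H$. By (7) and dominated convergence, the contribution tends to $W_\Delta(\tau)/r$, with the stated derivatives, as $A\to\infty$. Fix $A$ large.

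2. Replace both continua by fine Riemann sums whose mesh divides $\Delta$. The family is now $\Delta$-periodic, with finitely many quadruples per period.

3. Keep only the positions in $[-Y,K\Delta+Y]$. By the decay of the kernels, the error is small for large $Y$, uniformly in $K$.

4. Add two *gates*: quadruples of type $(0,1)$ at $p_\pm=K\Delta\pm Y$, each repeated $\lceil6M\varphi/m\rceil$ times. The rear gate has mass $O(e^{-\beta Y})$. The front gate has mass $O(e^{\beta Y})$, but its kernel is doubly exponentially small for $\tau\le K+4$. Both are negligible for large $Y$.

5. Round the multiplicities up to integers. With $Y$ fixed, the relative changes are uniformly small for large $M$.

Summing a geometric series gives $u=\Theta(e^{\beta K\Delta})=\Theta(\Omega)$.

**Labeled examples.** Let $\mathbf w^0$ have coordinates $r=1-\Delta^{2/3}$, $\tau=1$ and $w_3=0$. The labeled examples are $\pm\Lambda\mathbf w^0/\|\mathbf w^0\|^2$, with labels $\pm1$, where $\Lambda$ is the large solution of
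$$2\Lambda|\ell'(\Lambda)|=\nu\|\mathbf w^0\|^2 .$$
Then $(\mathbf w^0,0)$ is stationary for the convex cost $J_0$, so it equals $\theta_0$. Since $\nu\le n^{-3}$, we have $\Lambda\to\infty$ as $K\to\infty$.

Put $\rho=\mathbf w^\top\mathbf w^0/\|\mathbf w^0\|^2$. At $b=0$, the labeled part of $J_\lambda/\nu$ is $\mathcal L=2\ell(\Lambda\rho)/\nu$. It decreases with $\rho$, and for $\rho\ge1$,
$$\mathcal L\le\frac{2\|\mathbf w^0\|^2}{\Lambda},\qquad\Big|\frac{d\mathcal L}{d\rho}\Big|\le2\|\mathbf w^0\|^2e^{-\Lambda(\rho-1)}. \tag{14}$$

**Normalized cost.** Define the time $T$ and the function $V_T$ by
$$\frac{\lambda\Omega}\nu=m\,e^{(2+\beta)\Delta T},\qquad V_T=\frac1\Delta\ln\frac{J_\lambda}{\nu\varphi}-(2+\sigma)T .$$
Then $J_\lambda/\nu$ equals (12) with $\hat U$ in place of $U$, plus $(w_2^2+w_3^2)/2$, plus the labeled part.

**Lemma 4** *For every $\iota>0$, the parameters can be chosen so that, for all large $K$ and all $T\in[0,K+1]$, the following hold in the tube.*

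*(i) $V_T\ge h(\tau,T)-\iota$. Moreover, $V_T\ge1-\sigma T$ wherever $r\in\{r_1,2\}$ or $\max|c_\pm|=c_0$.*

*(ii) At every stationary point of $J_\lambda$, the quantities $|V_T-h|$, $|\partial_\tau h|$ and $|\lambda E/J_\lambda-f(\tau)|$ are at most $\iota$.*

*(iii) If $T\le1$, then $V_T(\theta_0)\le-\sigma+\iota$.*

*Proof.* Choose $\Delta$ small first. Then take $\delta$ and the error $\hat U-U$ as small as needed in terms of $\Delta$. Estimates for the ideal cost are uniform in $K$, since $e^{-2\Delta\tau}\mathcal F_T$ is invariant under $(\tau,T)\mapsto(\tau+1,T+1)$. The term $w_2^2/2$ and its derivatives in $(r,\tau)$ are $O(\delta^2e^{2\Delta\tau})$.

For fixed $(r,\tau)$, the cost is even and strictly convex in the pair $(b,w_3)$ on the tube. It is thus minimal at $b=w_3=0$, and every stationary point has $b=w_3=0$. Dropping the nonnegative extra terms and using (13) gives the first part of (i).

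On the faces listed in (i), the bracket in (12) exceeds $\varphi$ by a positive amount independent of small $\Delta$. Hence $V_T+\sigma T$ is at least of order $1/\Delta$ there. This completes (i).

At a stationary point, the labeled part has a negative derivative in $r$, so the rest of the cost has a positive one. This forces $r\ge r(\tau)-O(\Delta)\ge1-O(\Delta)$. As $\tau\ge-3$,
$$\rho=\frac{w_1}{w_1^0}\big(1+O(\delta^2)\big)\ge1+\tfrac12\Delta^{2/3}.$$
The derivatives of $\rho$ in $(r,\tau)$ are $O(\rho)$. By (14), the labeled part and its derivatives at this point therefore tend to zero uniformly as $K\to\infty$.

The point is thus stationary for $\ln\mathcal F_T$ up to an arbitrarily small error, and $r$ is arbitrarily close to the ideal minimizer. Now (13) and the envelope theorem give the first two bounds of (ii). The third follows from the definition of $f$.

Finally, the coordinate $r$ of $\theta_0$ is within $O(\Delta^{2/3})$ of the ideal minimizer. This raises $V_T$ by $O(\Delta^{4/3}/\Delta)$. The labeled part is negligible by (14), and $h(1,T)=-\sigma$. This proves (iii). ∎

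### 7.5 Following the Run

Let
$$g=\max_{0\le\tau\le\zeta}\big(\sigma\tau-D(\tau)\big),\qquad\text{so that }0<g<\sigma .$$
Below, the constants in $O(\iota)$ depend only on $D$, $\sigma$ and $\beta$. We fix $\iota$ so small that all these terms are less than $g/3$, and apply Lemma 4.

Consider a continuous run, and let $T_j$ be the time of $\lambda_j$. For $\eta$ small enough, independently of $K$, we have $T_1<0$ and $T_{j+1}-T_j\le\iota$. Time $K+1$ corresponds to
$$\lambda=O(\nu e^{2K\Delta})=O(\nu u^{2/\beta}),$$
which is less than 1 for large $K$, because $2/\beta<3$. For $0\le k\le K$, there is therefore a first index $j(k)$ with $T_{j(k)}\ge k$.

Let $\mathcal B_k$ be the compact box $(r,c_\pm)\in\mathcal R$, $k\le\tau\le k+1+\zeta$. We use two facts.

**The box is a trap.** For $\max(0,k-1)\le T\le k+\iota$,
$$V_T\ge-\sigma k-\iota\quad\text{on the boundary of }\mathcal B_k. \tag{15}$$
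Indeed, $h(k,T)=-\sigma k$, and by (10),
$$h(k+1+\zeta,T)\ge-\sigma k-2\sigma+(1-\iota)D(\zeta)\ge-\sigma k .$$
Lemma 4(i) covers these two faces and all the others.

**The trap empties forward.** If $\theta_{j(k)}\in\mathcal B_k$, then at this point
$$k+1<\tau\le k+1+\zeta,\qquad V_{T_{j(k)}}\le-\sigma(k+1)-g+O(\iota). \tag{16}$$
Indeed, Lemma 4(ii) gives $\partial_\tau h(\tau,k)=O(\iota)$. On $[k,k+1]$ this derivative equals $-\sigma$, so $\tau>k+1$. On $[k+1,k+1+\zeta]$, the function $h(\cdot,k)=-\sigma\tau+D(\tau)$ is convex, with minimum $-\sigma(k+1)-g$. A point where its slope is $O(\iota)$ is within $O(\iota)$ of this minimum.

We now prove by induction that $\theta_{j(k)}\in\mathcal B_k$ for $0\le k\le K$.

For $k=0$, consider
$$Q_\lambda(\theta)=\frac{J_0(\theta)-J_0(\theta_0)}\lambda+E(\theta).$$
It is nonincreasing in $\lambda$, and it is an increasing affine function of $J_\lambda(\theta)$. Every point on the path of step $j$ therefore satisfies $Q_{\lambda_j}\le E(\theta_0)$. With $\lambda=\lambda_{j(0)}$, the whole path up to $\theta_{j(0)}$ then satisfies $Q_\lambda\le E(\theta_0)$, that is, $J_\lambda\le J_\lambda(\theta_0)$. By Lemma 4(iii) and (15), this path cannot leave $\mathcal B_0$.

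Suppose that the claim holds for $k-1$. By (16), the point $\theta_{j(k-1)}$ lies in $\mathcal B_k$ and has normalized cost at most $-\sigma k-g+O(\iota)$. When the time advances by $d\le\iota$ at a stationary point in $\mathcal B_k$, the normalized cost changes by
$$\frac1\Delta\ln\Big(1+\frac{\lambda E}{J_\lambda}\big(e^{(2+\beta)\Delta d}-1\big)\Big)-(2+\sigma)d=\big(-D(\tau)+O(\iota)\big)d\le O(\iota)\,d .$$
The path that follows does not exceed the new value. The steps up to $j(k)$ have total duration at most $1+\iota$. The normalized cost thus remains at most $-\sigma k-g+O(\iota)$, and (15) keeps every one of these paths inside $\mathcal B_k$.

This completes the induction. Errors do not accumulate from stage to stage, since (16) is derived afresh each time.

### 7.6 The Final Margin

At index $j(K)$, (16) gives $J_\lambda/\nu\le\varphi e^{2\Delta T}$, and hence
$$\frac{J_\lambda}\lambda\le\frac{\Omega\varphi}m\,e^{-\beta\Delta T}\le\frac{4M\varphi}m .$$
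This bound persists on the rest of the path, because $J_\lambda(\theta)/\lambda$ is nonincreasing in $\lambda$. It also bounds $E$. If the logit of a gate pattern vanished, we would have $E\ge6M\varphi\ln2/m>4M\varphi/m$. The labels of the eight gate patterns are therefore frozen.

For arbitrary $\theta$, the values of $z$ at the gates are the linear forms
$$z_\pm=e^{-p_\pm}\big(w_1-w_2e^{Lp_\pm}/\delta\big).$$
At index $j(K)$, (7) gives $z_->c_0$ and $z_+<-c_0$, since $Y$ is large. Every classifier with the same labels on the gates thus satisfies $z_->|b+w_3|$ and $z_+<0$. As $p_-<p_+$, these inequalities force $w_2>0$. It follows that $z_-<e^{-p_-}w_1$, and the margin is at most
$$\frac{z_--|b+w_3|}{\|\mathbf w\|}\le e^{Y-K\Delta}=O(u^{-1/\beta}).$$

On the other hand, the first coordinates of the unlabeled patterns are bounded by a constant $C_1$, because all positions are at least $-Y$. Take $\mathbf w=(1,0,C_1+1)$ and $b=0$. All unlabeled logits are at least 1 in absolute value, and $y_is_i\ge1$ on both labeled examples for large $K$. This classifier has margin at least $\gamma_0=1/\|\mathbf w\|$, a constant in $(0,1)$.

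To obtain the normalization of the theorem, carry out the construction with weight decay $\gamma_0^2\nu$, divide all patterns by $\gamma_0$, and replace $\eta$ by $\gamma_0^2\eta$. Choosing $\beta$ so that $1/\beta>\kappa-\varepsilon$, and $K$ large, completes the proof. ∎

## References

J. Babaud, A. P. Witkin, M. Baudin, and R. O. Duda. Uniqueness of the Gaussian kernel for scale-space filtering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 8(1):26–33, 1986.

O. Chapelle, M. Chi, and A. Zien. A continuation method for semi-supervised SVMs. In *ICML*, 2006.

O. Chapelle, V. Sindhwani, and S. S. Keerthi. Optimization techniques for semi-supervised support vector machines. *Journal of Machine Learning Research*, 9:203–233, 2008.

O. Chapelle and A. Zien. Semi-supervised classification by low density separation. In *AISTATS*, 2005.

A. Corduneanu and T. Jaakkola. Continuation methods for mixing heterogeneous sources. In *UAI*, 2002.

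Y. Grandvalet and Y. Bengio. Entropy regularization. In O. Chapelle, B. Schölkopf, and A. Zien, editors, *Semi-Supervised Learning*, chapter 9. MIT Press, 2006.

E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In *ICML*, 2016.

T. Joachims. Transductive inference for text classification using support vector machines. In *ICML*, 1999.

T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, 28:161–170, 1928.

Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. Unsupervised SVMs: on the complexity of the furthest hyperplane problem. In *COLT*, 2012. arXiv:1107.1358.

J. J. Koenderink. The structure of images. *Biological Cybernetics*, 50:363–370, 1984.

H. Mobahi and J. W. Fisher III. A theoretical analysis of optimization by Gaussian continuation. In *AAAI*, 2015.

N. G. Pavlidis, D. P. Hofmeyr, and S. K. Tasoulis. Minimum density hyperplanes. *Journal of Machine Learning Research*, 17, 2016.

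K. Rose, E. Gurewitz, and G. Fox. A deterministic annealing approach to clustering. *Pattern Recognition Letters*, 11(9):589–594, 1990.
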